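\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rk}{\mathrm{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\nS}[1]{\|#1\|_2}

\title{An Eckart--Young bound for first-order multiplication\\ of matrices with random singular vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order multiplication replaces $AB$ by $AB-(A-F)(B-G)$, where $F$ and $G$ are truncated decompositions that are cheap to apply. We bound what a better decomposition can gain when the $n\times n$ factors have independent Haar singular vectors and arbitrary singular values. Fix any decomposition given by a polynomial map of degree $n^{o(1)}$ in $\exp(n^{o(1)})$ parameters, and let each truncation be applied by an arithmetic program that is exact for generic values of its parameters. With high probability, beating the error of the best rank-$r$ approximation of $AB$ by any fixed factor takes, up to a factor $n^{o(1)}$, as many multiplications as an exact $n\times r$ by $r\times n$ product. This holds even if $F$ and $G$ are chosen jointly and for free, and low-rank truncation matches the bound. For Gaussian matrices, every fixed relative error below $1$ therefore has the exponent $\omega$ of exact multiplication in this model. If $F$ and $G$ are instead applied one vector at a time by arbitrary linear circuits with $s\ge n$ gates, the same error bound holds with $r=\mathcal{O}(s\log n/n)$. For real matrices, a construction reaches a rank of this order with $\mathcal{O}(s)$ gates, up to a small additive error.
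\end{abstract}

\noindent\textbf{Key words.} approximate matrix multiplication, truncated decompositions, lower bounds, tensor rank, linear circuits, Haar measure.

\smallskip
\noindent\textbf{AMS subject classifications.} 65F55, 68Q17, 15A69, 60B20.

\section{Introduction}
Randomized approximations of a matrix product usually sample or sketch the two factors \cite{DKM,Sarlos}. Kar, Hariprasad, Sai Gowri and Venkatapathi \cite{Kar} proposed another route. They extract from $A$ and $B$ parts $F$ and $G$ that can be applied quickly, and evaluate
\begin{equation}\label{eq:first}
M=FB+(A-F)G,\qquad\text{so that}\qquad AB-M=(A-F)(B-G).
\end{equation}
With $\mathcal{O}(\log n)$ singular, circulant or Fourier components, they report errors near $1\%$ on many examples in $\mathcal{O}(n^2\log n)$ operations. Their main error model has prescribed singular values and Haar singular vectors.

The identity \eqref{eq:first} leaves much room for improvement. One could use a richer decomposition, or apply the components by Strassen-type algorithms. One could also choose $F$ and $G$ together, so that two large residues have a small product. We show that, for Haar singular vectors and any singular values, these devices combined gain little over low-rank truncation. Write $\tau_r(AB)$ for the Frobenius error of the best rank-$r$ approximation of $AB$, and fix $0<\eta<1$. In the cost models of Section~\ref{sec:methods}, the following hold with high probability.
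\begin{itemize}
\item Fix a decomposition of degree $D$ with $p$ parameters, where $\log(2npD)$ is small compared with $nr$. An error below $(1-\eta)\tau_r(AB)$ costs at least the tensor rank of the exact $n\times r$ by $r\times n$ product, divided by $\mathcal{O}(D\log(2npD))$ (Theorem~\ref{th:main}).
\item If $F$ and $G$ have linear circuits with $s\ge n$ gates, of any depth and with any coefficients, the error is at least $(1-\eta)\tau_r(AB)$ for some $r=\mathcal{O}(s\log n/n)$ (Theorem~\ref{th:circuits}).
\item Let $k$ be large. Beating the root-mean-square error of the $k$-component SVD method of \cite{Kar} by a fixed factor is subject to the same lower bounds, with $r$ of order $k$ (Corollary~\ref{cor:law}).
\end{itemize}
The first bound is matched by low-rank truncation, and the second by rounding its factors, up to a small additive error. Thus $\mathcal{O}(n^2\log n)$ operations, spent one vector at a time, buy the accuracy of rank $\Theta(\log^2 n)$. The method of \cite{Kar} uses rank $\Theta(\log n)$ at this cost.

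The earlier lower bounds on approximate products that we know concern other resources or particular algorithms. Clarkson and Woodruff \cite{CW} bound the space used in a stream. Ordentlich and Polyanskiy \cite{OP} find the least error when two Gaussian matrices are encoded separately at a given bit rate. Uffenheimer and Weinstein \cite{UW} bound the error of one abelian convolution on random sign matrices. Our bounds count arithmetic operations, hold for every spectrum, and allow a nonlinear choice of $F$ and $G$ with unlimited precision. They apply to methods of the form \eqref{eq:first}, and not to all approximation algorithms.

A count of parameters does not give the first bound, because fast multiplication may apply a matrix with far more than $nr$ parameters within the budget. We show instead that a cheap truncation has few degrees of freedom \emph{on any $r$ vectors}. A block triangular argument then splits the error into pieces, each of which sees $F$ and $G$ through a controlled number of vectors.

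The rest of this section fixes the notation and the decompositions. Section~\ref{sec:methods} defines the costs and the random inputs, Section~\ref{sec:analysis} proves the lower bounds, and Section~\ref{sec:upper} gives the constructions. The appendix gives a counterexample to a residual bound stated in \cite{Kar}.

\subsection{Notations used}
Throughout, $n\ge3$. Singular values $\sigma_i(Y)$ are in decreasing order and padded with zeros. For real $x\ge0$,
\[
\tau_x(Y)=\Big(\sum_{i>x}\sigma_i(Y)^2\Big)^{1/2}
\]
is the Frobenius distance from $Y$ to the matrices of rank at most $x$. It does not increase when $Y$ is multiplied by a contraction, and
\begin{equation}\label{eq:tail}
\tau_x(Y)\ge\nF{Y}-\sqrt{x}\,\nS{Y}.
\end{equation}
We write $[Y;W]$ for $Y$ stacked on $W$, and $\mathbf 1$ for the vector of ones. The letters $c,C$ denote positive constants that depend at most on $\eta$ and may change between statements.

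$\Rk(a,b,d)$ is the complex tensor rank of the $a\times b$ by $b\times d$ matrix product. It is symmetric, and it is monotone and subadditive in each argument. Also $\Rk(n,r,1)=nr$ and $\Rk(n,n,n)=n^{\omega+o(1)}$; see \cite{BCS}. More generally, $\Rk(n,\lceil n^\rho\rceil,n)=n^{\omega(1,\rho,1)+o(1)}$.

\subsection{Relevant decompositions}
\begin{definition}
A \emph{decomposition} is a polynomial map $\Phi:\C^p\to\C^{n\times n}$ of degree at most $D$, where $p,D\ge1$. We put $\Lambda=\log(2npD)$. A \emph{truncation} is any set $S\subseteq\{1,\dots,p\}$. Its matrices are the $\Phi(\theta)$ with $\theta$ in the coordinate subspace $\C^S$.
\end{definition}

The truncated SVD belongs to $\Phi(L_1,L_2)=L_1L_2$, with $D=2$ and $p=2n^2$; the set $S$ retains $r$ columns of $L_1$ and $r$ rows of $L_2$. The circulant, cycle and Fourier decompositions are expansions in a fixed basis, with $D=1$ and $p=n^2$. An overcomplete dictionary of $p$ matrices also has $D=1$. Products of $D$ sparse matrices with arbitrary patterns have $p=Dn^2$, and include butterfly matrices with $D=\log_2n$.

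A sum of decompositions in separate parameters is again a decomposition. Hence a single $\Phi$ also covers different decompositions for $A$ and $B$, mixtures such as sparse plus low rank, and repeated application of \eqref{eq:first} to the residues.

\section{Methods and their cost}\label{sec:methods}
We charge only for applying $F$ and $G$ in \eqref{eq:first}. The decomposition is fixed in advance, but the truncations and their parameters may depend on $A$ and $B$ in any way. The norms of $F$ and $G$ are unrestricted.

\subsection{Based on a truncated decomposition}
\begin{definition}
Let $1\le t\le n$. Consider straight-line programs over $\C$ that compute $\Phi(\theta)X$ or $\Phi(\theta)^TX$ from indeterminates $\theta\in\C^S$ and $X\in\C^{n\times t}$. Linear combinations with constant coefficients are free, and so are operations that involve only $\theta$. The \emph{cost} $\mu_t(S)$ is the least number of other multiplications and divisions in such a program.
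\end{definition}

Each truncation may have its own program. The case $t=n$ permits every algebraic fast multiplication algorithm. For $t=1$ the program is run once per column or row, as in \cite{Kar}, and the total cost is $n\mu_1(S)$.

\subsection{Based on linear circuits}
A \emph{linear circuit} is a sequence of gates $\alpha u+\beta v$, where $u,v$ are inputs or earlier gates and $\alpha,\beta\in\C$. Each output is an input, a gate or zero. Let $\mathcal C_s$ be the set of $n\times n$ matrices $F$ such that $F$ or $F^T$ is computed by a circuit with at most $s$ gates. For $F,G\in\mathcal C_s$ and $s\ge n$, the transposition principle \cite[Chapter 13]{BCS} evaluates \eqref{eq:first} in $\mathcal{O}(ns)$ operations. Here there is no decomposition, and the circuit may be tailored to the individual matrix.

\subsection{Random inputs}
We take
\begin{equation}\label{eq:model}
A=UA_\circ,\qquad B=B_\circ V^*,
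\end{equation}
where $A_\circ,B_\circ\in\C^{n\times n}$ are fixed and $U,V$ are independent. Each of $U,V$ is Haar orthogonal, Haar unitary, or $n^{-1/2}$ times a matrix of i.i.d.\ real entries with mean $0$ and variance $1$ that are Gaussian or bounded by $2$. In the Haar cases $\tau_r(A_\circ B_\circ)=\tau_r(AB)$. The Haar model of \cite{Kar} reduces to \eqref{eq:model} by conditioning on the inner singular vectors.

\begin{lemma}\label{lem:spread}
There is an absolute constant $K\ge1$ such that each of these ensembles satisfies
\begin{align}
\PP(\nS{U}>K)&\le Ke^{-n/K},\label{eq:S1}\\
\PP\Big(\Big|\nF{UY-W}-\big(\nF{Y}^2+\nF{W}^2\big)^{1/2}\Big|>u\Big)&\le Ke^{-nu^2/K}\label{eq:S2}
\end{align}
for all $u>0$ and all fixed $Y,W\in\C^{n\times m}$ with $\nS{Y}\le1$.
\end{lemma}
\begin{proof}
The first bound is trivial for Haar matrices and is \cite[Theorem 4.4.5]{Ver} for the others. The function $U\mapsto\nF{UY-W}$ is convex and $1$-Lipschitz in the Frobenius norm. Such a function deviates from its mean by more than $u$ with probability at most $Ce^{-cnu^2}$. For independent entries this is Gaussian concentration or Talagrand's inequality \cite[Section 5.2]{Ver}. On the unitary group, and on each component of the orthogonal group, it holds even without convexity \cite[Theorem 5.17]{Meckes}. The variance is thus $\mathcal{O}(1/n)$, so the mean may be replaced by the root mean square. Finally $\E U=0$ and $\E U^*U=I$, also on each component. The mean square is therefore $\nF{Y}^2+\nF{W}^2$.
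\end{proof}

\section{Analysis: lower bounds on the error}\label{sec:analysis}
We first turn a bound on cost into a bound on dimension, and then into a covering number. Next we prove a uniform estimate for one random factor. Applying it twice controls the product of the residues.

\subsection{From cost to dimension}
\begin{definition}
For $\theta\in\C^S$, let $\mathcal T_\theta=\{d\Phi_\theta(\xi):\xi\in\C^S\}$. The \emph{width} of $S$ on $m$ vectors is
\[
w_m(S)=\max_{\theta\in\C^S,\ Y\in\C^{n\times m}}\max\{\dim(\mathcal T_\theta Y),\ \dim(Y^T\mathcal T_\theta)\}.
\]
\end{definition}
Splitting the columns of $Y$ into groups gives $w_m(S)\le\lceil m/r\rceil w_r(S)$.

A \emph{translate} of a subspace $\mathcal L\subseteq\C^{n\times r}$ is a subspace $g\mathcal Lh$ with $g,h$ invertible. The next proof passes to a Borel-fixed subspace, a device used for matrix multiplication in \cite{LM}.

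\begin{lemma}\label{lem:translates}
If $\dim\mathcal L=w\ge1$, then at most $16nr/w$ translates of $\mathcal L$ suffice to span $\C^{n\times r}$.
\end{lemma}
\begin{proof}
Let $g,h$ be independent Haar unitary matrices. By Schur's lemma, the orthogonal projector onto $g\mathcal Lh$ has mean $(w/nr)I$. For any subspace $\mathcal M$,
\[
\E\dim(\mathcal M\cap g\mathcal Lh)\le\E\tr(P_{\mathcal M}P_{g\mathcal Lh})=\frac{w\dim\mathcal M}{nr}.
\]
While $\dim\mathcal M\le3nr/4$, some translate therefore adds at least $w/4$ to the dimension. So a sum $\mathcal M$ of at most $3nr/w+1\le4nr/w$ translates has dimension greater than $3nr/4$.

It remains to span the space by four translates of $\mathcal M$. A connected solvable group acting on a nonempty projective variety has a fixed point \cite[Theorem 10.4]{Borel}. Hence the closure of the orbit of $\mathcal M$ in the Grassmannian contains a subspace $\mathcal M_0$ fixed by all upper triangular $g$ and lower triangular $h$. Such a subspace is spanned by matrix units, and their positions are closed under moving up or left. The position $(\lceil n/2\rceil,\lceil r/2\rceil)$ is present, since otherwise at least $nr/4$ positions are missing. Four row and column permutations of $\mathcal M_0$ thus span the space. This is an open condition on $\mathcal M_0$, so it also holds at some point of the orbit of $\mathcal M$.
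\end{proof}

\begin{lemma}\label{lem:width}
For every truncation $S$ and $1\le r,t\le n$,
\[
w_r(S)\le\frac{32\,nr\,\mu_t(S)}{\Rk(n,r,t)}.
\]
\end{lemma}
\begin{proof}
We follow Strassen's elimination of divisions \cite{Strassen}. Expand an optimal program at a generic point $(\theta,X_0)$, in increments $(\xi,X)$. Let $u^{ij}$ be the part of an intermediate result $u$ of degree $i$ in $\xi$ and degree $j$ in $X$. If $u$ involves only the parameters, then $u^{11}=0$. For a product,
\[
(uv)^{11}=u^{00}v^{11}+u^{11}v^{00}+u^{10}v^{01}+u^{01}v^{10}.
\]
For a quotient, apply this identity to $u=(u/v)v$ and solve for $(u/v)^{11}$. Thus all the parts $u^{11}$ lie in the span of $2\mu_t(S)$ products of a linear form in $\xi$ and a linear form in $X$.

The bilinear part of the output is $d\Phi_\theta(\xi)X$ or $d\Phi_\theta(\xi)^TX$. These two bilinear maps have the same tensor rank, because $\tr(EXZ)=\tr(E^TZ^TX^T)$. Both therefore have rank at most $2\mu_t(S)$.

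By semicontinuity of matrix rank, $w=w_r(S)$ is attained at a generic $\theta$. So for some $Y\in\C^{n\times r}$, one of the spaces $\mathcal L=\mathcal T_\theta Y$ or $\mathcal L=\mathcal T_\theta^TY$ has dimension $w$. Assume $w\ge1$. Substituting $X=YX'$ shows that multiplication on $\mathcal L\times\C^{r\times t}$ has rank at most $2\mu_t(S)$. The same holds for each translate of $\mathcal L$. By Lemma~\ref{lem:translates}, an $n\times r$ matrix splits linearly into at most $16nr/w$ members of translates. Hence $\Rk(n,r,t)\le32nr\mu_t(S)/w$.
\end{proof}

\subsection{From dimension to covering numbers}
Call a set of $2n\times2n$ matrices \emph{$h$-covered} if it is a union of at most $e^h$ sets of spectral-norm diameter at most $n^{-3}$. We use the theorem of Warren and Pollack--Roy \cite{Warren,PR}: any $\ell$ real polynomials of degree at most $d$ in $v\ge2$ variables take at most $(50d\ell)^v$ sign vectors in $\{-,0,+\}^\ell$. Its use for polynomially parametrized classes is standard \cite{GJ}. The additional point here is that a truncation may have many parameters, and there are $2^p$ truncations.

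\begin{lemma}\label{lem:cover}
Let $\Theta:\C^{3p}\to\C^N$ be polynomial of degree at most $3D$, and let $q\ge1$. Let $\mathcal V$ be the union of the sets $\Theta(\C^I)$ over all $I$ such that either $|I|\le q$, or the Jacobian of $\Theta|_{\C^I}$ has rank at most $q/(3D)$ everywhere.

For $z\in\C^N$ and $\lambda,\epsilon>0$, let $\psi(z,\lambda,\epsilon)$ be a $2n\times2n$ contraction. Suppose that its entries are ratios of polynomials of degree at most $16n^2$ in $\operatorname{Re}z,\operatorname{Im}z,\lambda,\epsilon$, with a common positive denominator. Then the closure of $\psi(\mathcal V\times(0,\infty)^2)$ is $C_0q\Lambda$-covered, where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
We first reduce to sets with $|I|\le q$. Let $d\le q/(3D)$ be the largest Jacobian rank on $\C^I$. If $d=0$, take $I'=\emptyset$. Otherwise choose a $d\times d$ minor of the Jacobian that is a nonzero polynomial, and a monomial that occurs in it. Let $I'$ consist of the $d$ variables indexing the columns of the minor, together with the variables of the monomial. Then $|I'|\le d+d(3D-1)\le q$, and the minor does not vanish identically on $\C^{I'}$.

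The Zariski closures of $\Theta(\C^{I'})\subseteq\Theta(\C^I)$ are both irreducible of dimension $d$, so they are equal. The Zariski and Euclidean closures of a complex constructible set agree \cite[Theorem 2.33]{Mumford}. Hence $\Theta(\C^I)$ lies in the Euclidean closure of $\Theta(\C^{I'})$. Since $\psi$ is continuous and closure preserves diameters, it suffices to treat the at most $(3p+1)^q$ sets with $|I|\le q$.

For each such $I$, the matrix $\psi(\Theta(\theta),\lambda,\epsilon)$ has $8n^2$ real coordinates. They are rational functions of degree at most $48n^2D$ in at most $2q+2$ real variables. Compare each coordinate with each multiple of $1/(3n^4)$ in $[-1,1]$. After clearing the denominator, the outcomes are the signs of $\mathcal{O}(n^6)$ polynomials. There are at most $(Cn^8D)^{2q+2}$ sign vectors. Two matrices with the same sign vector are within $\sqrt{8n^2}/(3n^4)\le n^{-3}$ of each other.
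\end{proof}

\subsection{One random factor}
Fix $0<\delta\le1/8$ and put $a=\delta^3/(72K^2)$. For a matrix $Z$ with $2n$ rows, define
\[
\Pi(Z)=I-(I+ZZ^*)^{-1}.
\]
This is a contraction however large $Z$ is, which lets us handle unbounded $F$ and $G$.

\begin{lemma}\label{lem:one}
Let $\mathcal Z$ be a fixed set of matrices $[Y;W]$ with $Y,W\in\C^{n\times m}$, closed under multiplication by positive scalars. Suppose that $\Pi(\mathcal Z)$ is $h$-covered, where $1\le h\le anx/(2K)$. If $U$ satisfies \eqref{eq:S1} and \eqref{eq:S2}, then with probability at least $1-Ke^{-anx/(2K)}-Ke^{-n/K}$,
\[
\tau_{ax}(UY-W)\ge(1-2\delta)\,\tau_x(Y)\qquad\text{for all }[Y;W]\in\mathcal Z.
\]
\end{lemma}
\begin{proof}
Put $k=ax$, so that $k\ge1/n$, and let $\widetilde U=[\,U\ \ {-I}\,]$. For $Z=[Y;W]$, let $N=(I+Z^*Z)^{-1/2}$. Both $N$ and $ZN$ are contractions, and $\Pi(Z)=(ZN)(ZN)^*$. Define
\begin{align*}
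f(Z)&=(\tr\Pi(Z))^{1/2}=\big(\nF{YN}^2+\nF{WN}^2\big)^{1/2},\\
g(Z)&=(\tr\widetilde U\Pi(Z)\widetilde U^*)^{1/2}=\nF{UYN-WN}.
\end{align*}
Choose one representative $Z\in\mathcal Z$ for each set of the cover. By \eqref{eq:S1}, \eqref{eq:S2} and a union bound, with the stated probability $\nS{U}\le K$ and $g\ge f-\sqrt k$ at all representatives. Within one set of the cover, $f^2$ varies by at most $2/n^2$ and $g^2$ by at most $2K^2/n^2$. Hence on all of $\mathcal Z$,
\[
g\ge f-\sqrt k-3K/n\ge f-4K\sqrt k.
\]
Since $\nS{\widetilde UZN}\le2K$, inequality \eqref{eq:tail} gives
\begin{equation}\label{eq:soft}
\tau_k(UY-W)\ge\tau_k(\widetilde UZN)\ge f(Z)-6K\sqrt k.
\end{equation}

The claim is homogeneous in $Z$, and trivial if $\tau_x(Y)=0$. We may therefore scale $Z$ so that $\sigma_{\lfloor x\rfloor+1}(Y)^2=\delta$. As $\sigma_i(Z)\ge\sigma_i(Y)$,
\[
f(Z)^2\ge\sum_i\frac{\sigma_i(Y)^2}{1+\sigma_i(Y)^2}\ge\frac{\max\{\tau_x(Y)^2,\ \delta x\}}{1+\delta}.
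\]
By the choice of $a$, we have $6K\sqrt k=\delta\sqrt{\delta x/2}\le\delta f(Z)$. The right side of \eqref{eq:soft} is thus at least $(1-\delta)(1+\delta)^{-1/2}\tau_x(Y)\ge(1-2\delta)\tau_x(Y)$.
\end{proof}

\subsection{The product of two residues}
The randomness of $U$ will be used on orthogonal groups of columns, and that of $V$ on groups of rows. The following lemma passes from one grouping to the other.

\begin{lemma}\label{lem:triangle}
Let $T$ have row blocks $T_0,\dots,T_J$. Let $P_j$ be the orthogonal projector onto the span of the columns of $T_0^*,\dots,T_j^*$. Put $P_{-1}=0$ and $\Gamma_j=P_j-P_{j-1}$. For all $x_0,\dots,x_J\ge0$,
\[
\sum_j\tau_{x_j}(T\Gamma_j)^2\ge\sum_j\tau_{x_0+\dots+x_j}(T_j)^2.
\]
\end{lemma}
\begin{proof}
A best approximation of $T\Gamma_j$ of rank at most $x_j$ is $T\Xi_j$, where $\Xi_j$ is an orthogonal projector of rank at most $x_j$ whose range lies in that of $\Gamma_j$. The projectors $\Gamma_j-\Xi_j$ are mutually orthogonal, and $TP_J=T$. So the left side equals $\nF{T-T\sum_j\Xi_j}^2$. We have $T_i\Xi_j=0$ for $j>i$. The $i$th row block of $T\sum_j\Xi_j$ therefore has rank at most $x_0+\dots+x_i$.
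\end{proof}

Given $r$ and $b$, call a pair of truncations $(S,S')$ \emph{small} if
\[
\max\{|S|,|S'|\}\le b\qquad\text{or}\qquad\max\{w_r(S),w_r(S')\}\le b/D.
\]

\begin{proposition}\label{prop:core}
For $0<\eta<1$ there is $c_0>0$ with the following property. Let $A,B$ be as in \eqref{eq:model}, let $\Phi$ be a fixed decomposition, and let $1\le r\le n$ and $b\ge1$ satisfy $b\Lambda\le c_0nr$. With probability at least $1-e^{-c_0n}$,
\[
\nF{(A-F)(B-G)}\ge(1-\eta)\,\tau_r(A_\circ B_\circ)
\]
for all small pairs $(S,S')$, all $F\in\Phi(\C^S)$ and all $G\in\Phi(\C^{S'})$.
\end{proposition}
\begin{proof}
Take $\delta=\eta/8$. Properties \eqref{eq:S1} and \eqref{eq:S2} are preserved when $U$ or $V$ is multiplied on the right by a fixed unitary matrix. Absorbing the singular vectors of $A_\circ B_\circ$ in this way, we may assume that $A_\circ B_\circ=\Sigma$ is diagonal, with entries $\sigma_1\ge\dots\ge\sigma_n\ge0$. Write $X=A_\circ$ and
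\[
T=X(B-G)=\Sigma V^*-XG,\qquad E=(A-F)(B-G)=UT-F(B-G).
\]

Put $r_j=2^jr$, and let $J$ be the least index with $r_J\ge n$. Block $0$ consists of the first $r$ rows. For $1\le j\le J$, block $j$ consists of the rows $i$ with $r_{j-1}<i\le\min\{r_j,n\}$. On $T$, $X$ and $\Sigma$, the subscript $j$ selects block $j$, and the subscript $\le j$ selects blocks $0$ to $j$. Let $\Gamma_j$ be as in Lemma~\ref{lem:triangle}, and set
\[
q_j=9\cdot2^jb,\qquad h_j=C_0q_j\Lambda\le9C_0c_0\,nr_j.
\]
We may assume $C_0\ge1$, so $h_j\ge1$. Choose $c_0$ so small that $h_j\le a^2\delta nr_j/(4K)$.

\smallskip
\emph{Step 1: the randomness of $U$.} Condition on $V$. Let $\mathcal Z_j$ consist of all matrices
\[
Z=\lambda\,[X;F](B-G)\,\Gamma_j,\qquad\lambda>0,
\]
as $F=\Phi(\theta)$ and $G=\Phi(\zeta)$ range over the small pairs. Here $\Gamma_j$ varies with $G$. The set $\mathcal Z_j$ does not depend on $U$. We claim that $\Pi(\mathcal Z_j)$ is $h_j$-covered.

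Introduce a third parameter vector $\zeta'\in\C^{S'}$ and put $G'=\Phi(\overline{\zeta'})^*$. This is a polynomial in $\zeta'$, and it equals $G^*$ at $\zeta'=\bar\zeta$. Define $\Theta(\theta,\zeta,\zeta')=(\Omega,L)$ by
\[
\Omega=(B^*-G')X_{\le j}^*,\qquad L=[X;F](B-G)\,\Omega.
\]
This map has degree at most $3D$. With dots denoting first variations, its differential at any point is a linear function of the three matrices
\[
\dot F\,(B-G)\Omega,\qquad\dot G\,\Omega,\qquad\dot G'X_{\le j}^*.
\]
In each of them a tangent matrix, or its adjoint, acts on at most $r_j$ fixed vectors. If both widths are at most $b/D$, the Jacobian thus has rank at most $3\cdot2^jb/D=q_j/(3D)$. If instead $|S|,|S'|\le b$, there are at most $3b\le q_j$ variables. In both cases $(\Omega,L)$ lies in the set $\mathcal V$ of Lemma~\ref{lem:cover} with $q=q_j$.

Let $\Omega_-$ consist of the first $r_{j-1}$ columns of $\Omega$, and put
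\[
H_\epsilon=(\Omega^*\Omega+\epsilon I)^{-1}-\big((\Omega_-^*\Omega_-+\epsilon I)^{-1}\oplus0\big),\qquad
\psi=I-(I+\lambda^2LH_\epsilon L^*)^{-1}.
\]
For $j=0$ the second term of $H_\epsilon$ is omitted. By the Schur complement formula, $H_\epsilon$ is positive semidefinite for every $\Omega$, so $\psi$ is a contraction. By Cramer's rule, $H_\epsilon$ is rational of degree at most $4n$, and $\psi$ is rational of degree at most $2n(4n+4)\le16n^2$. Both have a common positive denominator.

At $\zeta'=\bar\zeta$ we have $\Omega=T_{\le j}^*$. As $\epsilon\to0$, it follows that $\Omega H_\epsilon\Omega^*\to\Gamma_j$ and $\psi\to\Pi(Z)$. Lemma~\ref{lem:cover} proves the claim.

Now $E\Gamma_j=U(T\Gamma_j)-F(B-G)\Gamma_j$. Apply Lemma~\ref{lem:one} with $x=x_j:=a\delta r_j/2$. Outside its exceptional event, all small pairs satisfy
\begin{equation}\label{eq:step1}
\nF{E\Gamma_j}\ge(1-2\delta)\,\tau_{x_j}(T\Gamma_j).
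\end{equation}

\emph{Step 2: the randomness of $V$.} We have $T_j^*=V\Sigma_j^*-G^*X_j^*$. The set of all matrices $\lambda[\Sigma_j^*;G^*X_j^*]$ does not depend on $V$. Its image under $\Pi$ is $h_j$-covered, by Lemma~\ref{lem:cover} with $\Theta=G'X_j^*$ and $\psi(z,\lambda,\epsilon)=\Pi(\lambda[\Sigma_j^*;z])$. Apply Lemma~\ref{lem:one} to $V$ with $x=\delta r_j$. Outside its exceptional event, all small pairs satisfy
\begin{equation}\label{eq:step2}
\tau_{a\delta r_j}(T_j)\ge(1-2\delta)\,\tau_{\delta r_j}(\Sigma_j).
\end{equation}

\emph{Step 3: summing over the blocks.} Note that $x_0+\dots+x_j\le a\delta r_j$. Combining \eqref{eq:step1}, Lemma~\ref{lem:triangle} and \eqref{eq:step2},
\[
\nF{E}^2\ge\sum_j\nF{E\Gamma_j}^2\ge(1-2\delta)^4\sum_j\tau_{\delta r_j}(\Sigma_j)^2.
\]
Let $j\ge1$, and let $\sigma$ be the last diagonal entry in block $j-1$. The term $\tau_{\delta r_j}(\Sigma_j)^2$ omits at most $\delta r_j\sigma^2$ from $\nF{\Sigma_j}^2$. Block $j-1$ has at least $r_j/4$ entries, and its term omits at most $\delta r_j/2$ of them. That term is therefore at least $r_j\sigma^2/8$. Consequently
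\[
\tau_r(\Sigma)^2=\sum_{j\ge1}\nF{\Sigma_j}^2\le(1+8\delta)\sum_{j\ge0}\tau_{\delta r_j}(\Sigma_j)^2.
\]
Hence $\nF{E}\ge(1-2\delta)^2(1+8\delta)^{-1/2}\tau_r(\Sigma)\ge(1-\eta)\tau_r(\Sigma)$.

We used Lemma~\ref{lem:one} $2(J+1)=\mathcal{O}(\log n)$ times. Each use fails with probability at most $2Ke^{-c_1n}$, where $c_1=a^2\delta/(4K)$. The hypothesis gives $1\le b\Lambda\le c_0n^2$, so a small $c_0$ forces $n$ to be large. The total failure probability is then at most $e^{-c_0n}$.
\end{proof}

\subsection{The lower bounds}
\begin{theorem}[Truncated decompositions]\label{th:main}
For $0<\eta<1$ there is $c>0$ with the following property. Let $A,B$ be as in \eqref{eq:model}, let $1\le r,t\le n$, and let $\Phi$ be a fixed decomposition with $\Lambda\le cnr$. With probability at least $1-e^{-cn}$, whenever $F\in\Phi(\C^S)$ and $G\in\Phi(\C^{S'})$ satisfy
\[
\nF{(A-F)(B-G)}<(1-\eta)\,\tau_r(A_\circ B_\circ),
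\]
we have
\[
\max\{\mu_t(S),\mu_t(S')\}>\frac{c\,\Rk(n,r,t)}{D\Lambda}.
\]
\end{theorem}
\begin{proof}
Take $c=c_0/32$ and $b=c_0nr/\Lambda\ge1$. If the cost inequality fails, Lemma~\ref{lem:width} bounds both widths by $b/D$. Proposition~\ref{prop:core} then excludes the assumed error.
\end{proof}

For $t=1$ the total cost exceeds $cn^2r/(D\Lambda)$. For $t=n$, $r=\lceil n^\rho\rceil$ and $D\Lambda=n^{o(1)}$, it is at least $n^{\omega(1,\rho,1)-o(1)}$. It is now known that $\omega\le9/4$ \cite{OpenAI} and that $\omega(1,\rho,1)=2$ for $\rho\le1/2$; see \cite{Li}. In that range of $\rho$ the exponent for $t=n$ is the trivial one, and the information lies in the bounds for small $t$.

\begin{theorem}[Linear circuits]\label{th:circuits}
For $0<\eta<1$ there are $c,C>0$ with the following property. Let $A,B$ be as in \eqref{eq:model}, and let $s\ge n$. With probability at least $1-e^{-cn}$, all $F,G\in\mathcal C_s$ satisfy
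\[
\nF{(A-F)(B-G)}\ge(1-\eta)\,\tau_{Cs\log n/n}(A_\circ B_\circ).
\]
\end{theorem}
\begin{proof}
Put $r=\lfloor Cs\log n/n\rfloor$. The claim is trivial unless $r<n$, so we may assume $s\le n^2$. Consider $n$ inputs followed by $s$ nodes. Let each node be a linear combination of all inputs and earlier nodes, and let each output be a linear combination of all inputs and nodes. Regard the coefficients as parameters. This defines a decomposition $\Phi_0$ with at most $(n+s)^2$ parameters and degree at most $s+1$.

Let $\Phi(\theta,\theta')=\Phi_0(\theta)+\Phi_0(\theta')^T$. Then $\Lambda=\mathcal{O}(\log n)$, and every member of $\mathcal C_s$ belongs to a truncation of size at most $2s+n\le3s$. For large $C$, Proposition~\ref{prop:core} applies with $b=3s$.
\end{proof}

To state the consequences of both theorems together, fix $\Phi$, $t$ and a small constant $c$. Call $(F,G)$ \emph{$k$-cheap} if one of the following holds:
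\begin{itemize}
\item[(a)] $\Lambda\le cnk$, and $F,G$ belong to truncations of cost $\mu_t\le c\,\Rk(n,k,t)/(D\Lambda)$;
\item[(b)] $F,G\in\mathcal C_s$ for some $s$ with $n\le s\le cnk/\log n$.
\end{itemize}

First let $A=Q_1\Sigma_AQ_2$ and $B=Q_3\Sigma_BQ_4$, with fixed singular values and independent Haar orthogonal $Q_i$. The SVD method of \cite{Kar}, with exact rank-$k$ truncations, has root-mean-square error $\tau_k(A)\tau_k(B)/\sqrt n$ by \cite[Lemma 3.1]{Kar}. Each of its truncations costs at most $2\Rk(n,k,t)$. The same error is a lower bound for all cheap pairs.

\begin{corollary}\label{cor:law}
For $0<\eta<1$ there are $c,C>0$ such that the following holds in this model for $C\le k<n$. With probability at least $1-Ce^{-ck}$, every $k$-cheap pair satisfies
\[
\nF{(A-F)(B-G)}\ge(1-\eta)\,\frac{\tau_k(A)\,\tau_k(B)}{\sqrt n}.
\]
\end{corollary}
\begin{proof}
Apply the two theorems with $\eta/2$ and $r=\lfloor\eta^2k/144\rfloor$, using $\Rk(n,k,t)\le\lceil k/r\rceil\Rk(n,r,t)$. It remains to show that, for Haar orthogonal $Q$ and with the stated probability,
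\begin{equation}\label{eq:free}
\tau_r(\Sigma_AQ\Sigma_B)\ge\big(1-6\sqrt{r/k}\big)\,\tau_k(A)\tau_k(B)/\sqrt n.
\end{equation}
We may assume that the right side is nonzero, and scale so that $\sigma_k(A)=\sigma_k(B)=1$. Replace the singular values above $1$ by $1$, obtaining diagonal contractions $N_A,N_B$. This does not increase the left side. The norms $\alpha=\nF{N_A}$ and $\beta=\nF{N_B}$ are at least $\sqrt k$, and $\alpha\beta\ge\tau_k(A)\tau_k(B)$. Also $\E\nF{N_AQN_B}^2=\alpha^2\beta^2/n$.

For the spectral norm we use the usual comparison with a standard Gaussian matrix $W$. In its polar form $W=Q|W|$, the Haar factor is independent of $|W|$, and $\E|W|=\kappa I$. Since $\E\tr|W|^2=n^2$ and $\E\tr|W|^4=n^2(2n+1)$, H\"older's inequality gives $\kappa\ge\sqrt{n/3}$. Jensen's inequality and Gordon's bound \cite[Proposition 10.1]{HMT} give
\[
\kappa\,\E\nS{N_AQN_B}\le\E\nS{N_AWN_B}\le\nF{N_A}\nS{N_B}+\nS{N_A}\nF{N_B}=\alpha+\beta.
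\]
Both norms of $N_AQN_B$ are $1$-Lipschitz in $Q$. They are unchanged when a column of $Q$ changes sign, so their laws agree on the two components of the orthogonal group. By concentration, with probability at least $1-Ce^{-ck}$,
\[
\sqrt n\,\nF{N_AQN_B}\ge\alpha\beta-\sqrt k,\qquad\sqrt n\,\nS{N_AQN_B}\le\sqrt3(\alpha+\beta)+\sqrt k.
\]
Each of $\alpha,\beta,\sqrt k$ is at most $\alpha\beta/\sqrt k$. Now \eqref{eq:tail} gives \eqref{eq:free}.
\end{proof}

\begin{corollary}\label{cor:iid}
For $0<\eta<1$ there is $c>0$ such that the following holds when $A,B$ are independent with i.i.d.\ entries. With probability tending to $1$ as $n\to\infty$, every $n$-cheap pair satisfies
\[
\frac{\nF{(A-F)(B-G)}}{\nF{AB}}\ge
\begin{cases}
1-\eta&\text{for standard Gaussian or random sign entries},\\[2pt]
\dfrac{1-\eta}{3\sqrt n}&\text{for entries uniform on }[0,1].
\end{cases}
\]
\end{corollary}
\begin{proof}
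Let the entries have mean $m$ and variance $v$. Then $A=m\mathbf{11}^T+\sqrt{vn}\,U$ and $B=m\mathbf{11}^T+\sqrt{vn}\,V^*$. Subtracting $m\mathbf{11}^T$ from $\Phi$ does not change $\mu_t$, and subtracting it from a member of $\mathcal C_s$ adds at most $2n$ gates. Apply the theorems with $\eta/4$, $r=\lceil\eta n/4\rceil$ and $A_\circ=B_\circ=\sqrt{vn}\,I$. For large $n$ the error is at least $(1-\eta/2)vn^{3/2}$.

By \eqref{eq:S2}, applied first to $V$ and then to $U$, and by \eqref{eq:S1}, we have $\nF{UV^*}=(1+o(1))\sqrt n$ in probability. If $m=0$, this gives $\nF{AB}=(1+o(1))vn^{3/2}$. If $m=1/2$ and $v=1/12$, then \eqref{eq:S1} gives $\nF{AB}=n^2/4+\mathcal{O}(n^{3/2})$.
\end{proof}

Thus, when $D\Lambda=n^{o(1)}$, first-order multiplication of Gaussian matrices needs $n^{\omega-o(1)}$ operations even for a $99\%$ error. For uniform entries, $F=G=\frac12\mathbf{11}^T$ already gives relative error $(1+o(1))/(3\sqrt n)$ in $\mathcal{O}(n^2)$ operations, and no cheap pair improves this by a fixed factor. At $n=700$, the size of most experiments in \cite{Kar}, $1/(3\sqrt n)$ is about $1.26\%$.

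\section{Constructions matching the bounds}\label{sec:upper}
\subsection{Truncated singular value decomposition}
Let $L$ contain $r$ leading left singular vectors of $AB$, and take $F=L(L^*A)$ and $G=0$. The error is exactly $\tau_r(AB)$. The matrix $F$ belongs to a truncation of $\Phi(L_1,L_2)=L_1L_2$ with $\mu_t\le2\Rk(n,r,t)$, and $D\Lambda=\mathcal{O}(\log n)$. So Theorem~\ref{th:main} is sharp up to a factor $\mathcal{O}(\log n)$ in the cost and the factor $1-\eta$ in the error.

The exponent for $t=n$ does not change if the search for $F$ is charged as well. For real matrices and fixed $\eta$, let $P$ project onto the range of $A(B\Omega)$, where $\Omega$ has $\mathcal{O}(r/\eta)$ Gaussian columns. Then $F=PA$ has expected error at most $(1+\eta)\tau_r(AB)$ \cite{Sarlos}, \cite[Theorem 10.5]{HMT}. This known method needs a bounded number of rectangular products and one Gram system of order $\mathcal{O}(r)$. For $r=\lceil n^\rho\rceil$ it takes $n^{\omega(1,\rho,1)+o(1)}$ operations.

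\subsection{Rounded factors}
The logarithm in Theorem~\ref{th:circuits} can be gained. We use tables of short linear forms, an idea that goes back to Lupanov \cite{Lupanov} and underlies the mailman algorithm \cite{LZ} and linear computation coding \cite{MGB}. The work of finding the circuit is not charged.

\begin{theorem}\label{th:upper}
For $0<\eta<1$ there is $C$ with the following property. For all real $n\times n$ matrices $A,B$ and $1\le r\le n$, there is $F\in\mathcal C_s$ with $s\le C(n+nr/\log n)$ and
\[
\nF{(A-F)B}\le\tau_r(AB)+\eta\Big(\nF{AB}+\frac{\nF{A}\nF{B}}{\sqrt n}\Big).
\]
\end{theorem}
\begin{proof}
Assume $A\ne0$, and put $\gamma=\eta/2$. Take a real $L$ as above and let $H=L^TA$. Round the entries of $L$ to multiples of $\gamma/\sqrt n$, obtaining $\widetilde L$. Each column moves by at most $\gamma$, so $\nF{\widetilde L}\le2\sqrt r$. The rows of $HB$ are orthogonal, and hence $\nF{(L-\widetilde L)HB}\le\gamma\nF{AB}$.

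Round the entries of $H$, independently and without bias, to adjacent multiples of $\gamma\nF{A}/\sqrt{nr}$, obtaining $\widetilde H$. Then
\[
\E\nF{\widetilde L(H-\widetilde H)B}^2\le\frac{\gamma^2\nF{A}^2}{nr}\,\nF{\widetilde L}^2\nF{B}^2\le\frac{\eta^2\nF{A}^2\nF{B}^2}{n}.
\]
Fix an outcome that meets this bound. The matrix $F=\widetilde L\widetilde H$ has the required error, because
\[
(A-F)B=(AB-LHB)+(L-\widetilde L)HB+\widetilde L(H-\widetilde H)B.
\]

Each of $\widetilde L$ and $\widetilde H^T$ is a scalar multiple of an $n\times r$ integer matrix $Z$. By Cauchy--Schwarz, $\sum|Z_{ij}|\le(1+1/\gamma)nr$. Encode row $i$ as a word in three letters: for each column $j$, write $|Z_{ij}|$ copies of the sign of $Z_{ij}$, followed by a letter meaning ``next column''. Cut each word into pieces of length $\ell=\lceil\frac12\log_3n\rceil$, the last possibly shorter.

A piece and its starting column determine a linear form in the input. There are $\mathcal{O}(r\sqrt n)$ such forms for words of length at most $\ell$, and each follows from a shorter one by at most one gate. Adding the pieces of all rows takes at most $n+(2+1/\gamma)nr/\ell$ further gates. So $Z$ has a circuit with $\mathcal{O}(n+nr/\log n)$ gates, and so does $Z^T$ by the transposition principle. Compose the circuits for $\widetilde H$ and $\widetilde L$.
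\end{proof}

When all four matrices of singular vectors are Haar, $\nF{A}\nF{B}/\sqrt n$ is the root mean square of $\nF{AB}$. The added error is then an arbitrarily small fixed fraction of the typical size of the product. With $s$ of order $n\log n$, Theorems~\ref{th:circuits} and~\ref{th:upper} both give a rank of order $\log^2n$.

\section{Conclusion}
For factors with Haar singular vectors, the spectrum of $AB$ governs the cost of first-order multiplication. No fixed decomposition with $D\Lambda=n^{o(1)}$ beats the rank-$r$ error by a fixed factor with a smaller exponent than low-rank truncation. Among linear circuits applied one vector at a time, a factor of order $\log n$ in the rank can be gained, and no more. Larger gains in these models must come from structure in the singular vectors, such as the periodicity that the circulant decomposition exploits.

One case is left open. A program might process many vectors together and be correct only for special parameter values, such as entries from a finite alphabet. Neither of our cost models covers such programs.

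\appendix
\section{The residual bound for the circulant decomposition}
Write $A=\sum_kR_k\Delta^k$, where the $R_k$ are circulant and $\Delta=\operatorname{diag}(e^{2\pi iq/n})_{q=0}^{n-1}$. Let $E_A$ be the residue after the largest components are removed. For each Fourier mode, sum the squared moduli of the corresponding eigenvalues of the remaining $R_k$. Let $\nu_A$ be the largest of these sums, divided by their average $\nF{E_A}^2/n$. Theorem 3.13 of \cite{Kar} asserts that
\begin{equation}\label{eq:false}
\nF{E_AE_B}\le\frac{(\nu_A\nu_B)^{1/4}}{\sqrt n}\,\nF{E_A}\nF{E_B}.
\end{equation}
We have not used this assertion, and it fails for every $n\ge3$.

Let $e$ be the first coordinate vector, and take $A=B=I+ee^T$. Since $ee^T=\frac1n\sum_k\Delta^k$, we have $R_0=(1+1/n)I$ and $R_k=I/n$ for $k\ne0$. Removing the largest component leaves $E_A=E_B=ee^T-I/n$. Here $\nu_A=\nu_B=1$ and $\nF{E_A}^2=1-1/n$, while $\nF{E_AE_B}\ge(1-1/n)^2$. The left side of \eqref{eq:false} exceeds the right side by a factor of at least $(1-1/n)\sqrt n>1$.

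The proof in \cite{Kar} bounds the Euclidean norm of a circular convolution by the product of the two Euclidean norms, which can fail by a factor $\sqrt n$. Since $\nu_A,\nu_B\ge1$, inequality \eqref{eq:false} holds once the factor $1/\sqrt n$ is deleted. The example shows that this corrected form is asymptotically sharp.

\begin{thebibliography}{99}
\bibitem{Borel} A. Borel, \emph{Linear Algebraic Groups}, 2nd ed., Springer, 1991.
\bibitem{BCS} P. B\"urgisser, M. Clausen, and M. A. Shokrollahi, \emph{Algebraic Complexity Theory}, Springer, 1997.
\bibitem{CW} K. L. Clarkson and D. P. Woodruff, \emph{Numerical linear algebra in the streaming model}, in Proc. STOC, 2009, pp. 205--214.
\bibitem{DKM} P. Drineas, R. Kannan, and M. W. Mahoney, \emph{Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication}, SIAM J. Comput., 36 (2006), pp. 132--157.
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Mach. Learn., 18 (1995), pp. 131--148.
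\bibitem{HMT} N. Halko, P. G. Martinsson, and J. A. Tropp, \emph{Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011), pp. 217--288.
\bibitem{Kar} S. Kar, Hariprasad M., Sai Gowri J. N., and M. Venkatapathi, \emph{Efficient approximations of matrix multiplication using truncated decompositions}, arXiv:2504.19308.
\bibitem{LM} J. M. Landsberg and M. Micha{\l}ek, \emph{On the geometry of border rank decompositions for matrix multiplication and other tensors with symmetry}, SIAM J. Appl. Algebra Geom., 1 (2017), pp. 2--19.
\bibitem{Li} B. Li, \emph{Semidirect sums of tensors and the matrix multiplication exponent}, arXiv:2611.04175.
\bibitem{LZ} E. Liberty and S. W. Zucker, \emph{The mailman algorithm: A note on matrix--vector multiplication}, Inform. Process. Lett., 109 (2009), pp. 179--182.
\bibitem{Lupanov} O. B. Lupanov, \emph{On rectifier and switching-and-rectifier circuits}, Dokl. Akad. Nauk SSSR, 111 (1956), pp. 1171--1174.
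\bibitem{Meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.
\bibitem{MGB} R. R. M\"uller, B. G\"ade, and A. Bereyhi, \emph{Linear computation coding}, arXiv:2102.00398.
\bibitem{Mumford} D. Mumford, \emph{Algebraic Geometry I: Complex Projective Varieties}, Springer, 1976.
\bibitem{OpenAI} OpenAI, \emph{An upper bound of 9/4 for the matrix multiplication exponent}, preprint, github.com/openai/math, 2026.
\bibitem{OP} O. Ordentlich and Y. Polyanskiy, \emph{Optimal quantization for matrix multiplication}, arXiv:2410.13780.
\bibitem{PR} R. Pollack and M.-F. Roy, \emph{On the number of cells defined by a set of polynomials}, C. R. Acad. Sci. Paris S\'er. I, 316 (1993), pp. 573--577.
\bibitem{Sarlos} T. Sarl\'os, \emph{Improved approximation algorithms for large matrices via random projections}, in Proc. FOCS, 2006, pp. 143--152.
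\bibitem{Strassen} V. Strassen, \emph{Vermeidung von Divisionen}, J. Reine Angew. Math., 264 (1973), pp. 184--202.
\bibitem{UW} Y. Uffenheimer and O. Weinstein, \emph{(Approximate) matrix multiplication via convolutions}, arXiv:2510.22193.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{Warren} H. E. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc., 133 (1968), pp. 167--178.
\end{thebibliography}

\end{document}
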